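# A Short Proof of Almost Sure Consistency for Regression from Nested Recursive Partitioning Schemes

Claude

*Autonomous unpublished manuscript*

Gordon and Olshen proved that within-box means converge almost surely to the regression function under the following conditions. The response has a moment of order $p>1$. The data-dependent partitions, into polyhedra with boundedly many faces, are nested. The box containing the test point shrinks, and it eventually holds at least $k(n)$ of the $n$ training points, where $n^{1/p}\log n=o(k(n))$. We give a short proof which neither truncates the response nor quotes an empirical process inequality. Under the same conditions the conditional $p$th moment of the error also tends almost surely to 0. For the unconditional convergence, the growth condition can be weakened to $(\log n)^s=o(k(n))$ for some $s>p/(p-1)$.

*Key words and phrases:* Recursive partitioning, regression trees, almost sure convergence, symmetrization.

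## 1. Introduction and Summary

Our subject is the main result of Gordon and Olshen [8, Theorem 3.6], on the almost sure consistency of tree-structured regression. The same training sample determines both the partition and the averages taken over its members. Nothing is assumed about the smoothness of the regression function or the distribution of the explanatory variables.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $X\in\mathbb R^d$ and $Y$ real and integrable. We wish to estimate $h(x)=E\{Y\mid X=x\}$. The first $n$ training pairs are used to divide $\mathbb R^d$ into polyhedra called boxes. The estimator $\hat h_n(x)$ averages the responses in the box containing $x$, provided that there are at least $k(n)$ of them. Section 2 contains the definitions and a classical count.

Section 3 proves the theorem with its original hypotheses. As in [8], sample means over boxes are compared with population means, and the population means converge by a martingale argument. The work lies in the comparison. In [8] it starts from a uniform bound for empirical probabilities taken from [2, Theorem 12.2]. The response is truncated and the bound is integrated over its levels. The resulting errors are then removed with the Blackwell–Dubins lemma, Kolmogorov's inequality, and a result of Robbins on maxima.

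Here the single Lemma 3.7 replaces all of these steps, including the quoted bound. We divide the exponential of a symmetrized sum by its exact mean under random signs, which is a product of hyperbolic cosines, and then use

$$\log\cosh u\le \varepsilon|u|+\varepsilon^{1-p}|u|^p .$$

The first term on the right becomes a relative error $\varepsilon$. The second absorbs the large responses and is controlled by the strong law of large numbers.

The devices in that lemma have a history. The second sample and the counting of traces are due to Vapnik and Chervonenkis [15], and bounds of the form (3.8) for bounded functions appear in Haussler [9]. Panchenko [13] removes the second sample by Jensen's inequality. Liang, Rakhlin, and Sridharan [10] subtract a compensating term from a sum with random signs, and Catoni [3] uses $\log\cosh$ with a second sample. The replacement of a square by a $p$th power occurs in robust estimation [4]. Relative deviation bounds for unbounded functions, with other normalizations, are in [5, 13].

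The closest argument is that of Portier [14], who also combines exponential moments, symmetrization, and Jensen's inequality. His inequality could replace the one quoted in [8]. However, it concerns bounded functions, so the truncation would remain, and its proof needs a separate convexity lemma and a passage from sets to functions. Our contribution is an arrangement of these devices in which none of those steps occurs. We know of no other proof of the full theorem besides that of [8]. Nobel [11] treats $L^2$ consistency for bounded responses, and Bettinger, Portier, and Saumard [1] give pointwise bounds for Lipschitz $h$ and sub-Gaussian errors. Olshen [12] shows that without nesting even the population means of an integrable response can fail to converge almost surely.

Sections 4 and 5 are by-products and are not needed for the main proof. Section 4 obtains the conditional convergence of [8, Theorem 4.1] with a weaker moment assumption. Section 5 shows that, with the other hypotheses unchanged, the main theorem holds whenever $(\log n)^s=o(k(n))$ for some $s>p/(p-1)$. We have not seen either improvement elsewhere.

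## 2. Preliminaries

Fix an integer $d_1\ge d+1$. A *box* is an intersection of at most $d_1$ half-spaces of the form $\{x:b\cdot x\le c\}$ or $\{x:b\cdot x<c\}$, with $b\ne0$. For each $n$, let $Q^{(n)}$ be a finite partition of $\mathbb R^d$ into boxes which depends measurably on $(X_1,Y_1),\dots,(X_n,Y_n)$. Its member containing $x$ is $B^{(n)}(x)$. Let $D_n(x)$ be the smaller of 1 and the Euclidean diameter of $B^{(n)}(x)\cap\operatorname{supp}X$.

We denote the distribution of $X$ by $F$, and the empirical distribution of $X_1,\dots,X_n$ by $\hat F_n$. Put

$$\mu(B)=E\{YI_B(X)\},\qquad \hat\mu_n(B)=\frac1n\sum_{i=1}^nY_iI_B(X_i).$$

Given positive integers $k(n)$, and with $B=B^{(n)}(x)$, define

$$h_n(x)=\frac{\mu(B)}{F(B)},\qquad \hat h_n(x)=\frac{\hat\mu_n(B)}{\hat F_n(B)}\,I_{\{\hat F_n(B)\ge k(n)/n\}},$$

where $0/0=0$. The *training sequence* is the whole sequence $(X_i,Y_i)_{i\ge1}$.

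We use two facts about martingales [7, Chapter VII]. Let $f$ be integrable, and let the $\sigma$-fields $\mathscr G_n$ increase and generate $\mathscr G$. Lévy's theorem says that $E\{f\mid\mathscr G_n\}\to E\{f\mid\mathscr G\}$ almost surely. Doob's inequality, needed only in Section 4, gives $\sup_n|E\{f\mid\mathscr G_n\}|\in L^p$ when $f\in L^p$ and $p>1$.

The *trace* of a set $B$ on points $x_1,\dots,x_m$ is $\{j:x_j\in B\}$. The following count goes back to Schläfli; see [6]. Write $v=(d+1)d_1$.

**2.1. Lemma.** *On any $m$ points the boxes have at most $(m+1)^v$ traces. Each is the trace of a box with rational coefficients.*

*Proof.* By moving $c$ slightly we may assume, without changing the trace of a half-space, that no $x_j$ lies on its boundary. The $m$ hyperplanes $\{(b,c):b\cdot x_j=c\}$ cut $\mathbb R^{d+1}$ into open regions. The trace depends only on the region containing $(b,c)$, and each region contains rational points with $b\neq0$.

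Let $R(m,l)$ be the largest number of regions formed by at most $m$ hyperplanes in $\mathbb R^l$. A new hyperplane adds as many regions as the others form within it. Thus $R(m,l)\le R(m-1,l)+R(m-1,l-1)$, with $R(0,l)=R(m,0)=1$, and by induction $R(m,l)\le(m+1)^l$. So half-spaces have at most $(m+1)^{d+1}$ traces. The trace of a box is an intersection of $d_1$ of these, repetitions allowed. ∎

## 3. Unconditional Almost Sure Convergence

We first state the theorem, and then give the two lemmas from which it follows.

**3.1. Theorem** (Gordon and Olshen [8]). *Suppose that*

$$E\{|Y|^p\}<\infty\ \text{ for some } p>1; \tag{3.2}$$

$$D_n(X)\to0\ \text{ in probability}; \tag{3.3}$$

$$Q^{(n+1)}\text{ refines or equals }Q^{(n)}\text{ for every }n; \tag{3.4}$$

$$n^{1/p}\log n/k(n)\to0; \tag{3.5}$$

$$I_{\{\hat F_n(B^{(n)}(X))<k(n)/n\}}\to0\ \text{ almost surely}. \tag{3.6}$$

*Then $\hat h_n(X)\to h(X)$ almost surely.*

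**3.7. Lemma.** *Let $Y\ge0$ satisfy (3.2). For almost every training sequence and every $\varepsilon>0$, there is a finite $C$ such that for all large $n$, simultaneously for all boxes $B$,*

$$|\hat\mu_n(B)-\mu(B)|\le\varepsilon\,[\hat\mu_n(B)+\mu(B)]+C\,\frac{n^{1/p}\log n}{n}. \tag{3.8}$$

*The same holds with $\hat F_n$ and $F$ in place of $\hat\mu_n$ and $\mu$.*

*Proof.* The last assertion is the case $Y\equiv1$. Let $(X_i',Y_i')_{i\ge1}$ be an independent copy of the training sequence, and let $E'$ denote integration over the copy alone. For constants $\lambda=\lambda_n>0$, to be chosen at the end, set

$$a_i=a_i(B)=\lambda\,[Y_iI_B(X_i)-Y_i'I_B(X_i')],\qquad V_n=\max_B\frac{\exp|a_1+\dots+a_n|}{\cosh a_1\cdots\cosh a_n}.$$

By Lemma 2.1, the vector $(a_1,\dots,a_n)$ takes at most $(2n+1)^v$ values as $B$ ranges over all boxes. The boxes with rational coefficients give all these values, so $V_n$ is measurable.

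Exchanging $(X_i,Y_i)$ with $(X_i',Y_i')$ preserves the joint distribution and reverses the sign of $a_i(B)$ for every $B$. Since $\cosh$ is even,

$$E\{V_n\}=E\Big\{2^{-n}\sum_{\sigma\in\{-1,1\}^n}\max_B\frac{\exp|\sum\sigma_ia_i|}{\prod\cosh a_i}\Big\}\le2(2n+1)^v. \tag{3.9}$$

For the inequality, bound the maximum by the sum over the distinct vectors. Each contributes at most 2, because $e^{|u|}\le e^u+e^{-u}$ and the average of $\exp\sum\sigma_ia_i$ over $\sigma$ is $\prod\cosh a_i$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $E'V_n\le n^{v+2}$ for all large $n$. Fix such a training sequence and such an $n$.

Put $K=\varepsilon^{1-p}$. Considering $|u|\le\varepsilon$ and $|u|>\varepsilon$ separately, we have

$$\log\cosh u\le\min(u^2,|u|)\le\varepsilon|u|+K|u|^p .$$

Hence, for every box $B$,

$$\Big|\sum a_i\Big|\le\varepsilon\sum|a_i|+K\sum|a_i|^p+\log V_n. \tag{3.10}$$

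Now apply $E'$ and divide by $n\lambda$. On the left use $|E'\sum a_i|\le E'|\sum a_i|$. On the right use $E'\log V_n\le\log E'V_n$, together with $|y-y'|\le y+y'$ and $|y-y'|^p\le y^p+y'^p$ for $y,y'\ge0$. The result is

$$|\hat\mu_n(B)-\mu(B)|\le\varepsilon\,[\hat\mu_n(B)+\mu(B)]+K\lambda^{p-1}M_n(B)+(v+2)\frac{\log n}{n\lambda}, \tag{3.11}$$

where $M_n(B)=n^{-1}\sum_{i\le n}Y_i^pI_B(X_i)+E\{Y^pI_B(X)\}$. We have $M_n(B)\le M_n(\mathbb R^d)$, which is almost surely bounded in $n$ by the strong law of large numbers. The choice $\lambda=n^{-1/p}$ makes both $\lambda^{p-1}$ and $1/(n\lambda)$ equal to $n^{1/p}/n$, and (3.8) follows. ∎

The second lemma is the martingale step of [8, Lemmas 3.12 and 3.13]. It becomes shorter when the training sequence is held fixed.

**3.12. Lemma.** *Let $Y$ be integrable, and let the $Q^{(n)}$ be nonrandom and nested, with $D_n(x)\to0$ for $F$-almost every $x$. Then $h_n(x)\to h(x)$ for $F$-almost every $x$.*

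*Proof.* On the probability space $(\mathbb R^d,F)$, the function $h_n$ is the conditional expectation of $h$ given the field generated by $Q^{(n)}$. By Lévy's theorem it converges almost everywhere to the conditional expectation of $h$ given $\mathscr G$, the $\sigma$-field generated by all the partitions.

Choose a point in each box of $Q^{(n)}$, taking it in $\operatorname{supp}X$ when possible, and let $z_n(x)$ be the point chosen in $B^{(n)}(x)$. Then $z_n$ is $\mathscr G$-measurable, and $z_n(x)\to x$ almost everywhere. So the identity map, and with it the Borel function $h$, agrees almost everywhere with a $\mathscr G$-measurable function. The limit is therefore $h$. ∎

*Proof of Theorem 3.1.* Neither lemma depends on how the partitions were selected. We may therefore treat $Y^+$ and $Y^-$ separately, with the same partitions, and assume that $Y\ge0$.

By (3.4), $D_n(X)$ is nonincreasing, so the convergence in (3.3) is almost sure. By Fubini's theorem and the two lemmas, almost every training sequence satisfies the conclusions of Lemma 3.7 and, for $F$-almost every $x$,

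$$h_n(x)\to h(x),\qquad \hat F_n(B^{(n)}(x))\ge k(n)/n\ \text{ for all large } n.$$

Fix such a sequence and such an $x$. Write $B=B^{(n)}(x)$ and $\rho_n=F(B)/\hat F_n(B)$. Divide both versions of (3.8) by $\hat F_n(B)$. In view of (3.5), for every $\varepsilon>0$,

$$\begin{aligned}|1-\rho_n|&\le\varepsilon\,[1+\rho_n]+o(1),\\ |\hat h_n(x)-\rho_nh_n(x)|&\le\varepsilon\,[\hat h_n(x)+\rho_nh_n(x)]+o(1).\end{aligned} \tag{3.13}$$

For $\varepsilon<1$, each line says that either of the two quantities compared is at most $(1+\varepsilon)/(1-\varepsilon)$ times the other, plus $o(1)$. Since $\varepsilon$ is arbitrary, the first line gives $\rho_n\to1$. Then $\rho_nh_n(x)\to h(x)$, and the second line gives $\hat h_n(x)\to h(x)$. Another application of Fubini's theorem completes the proof. ∎

## 4. Conditional Almost Sure Convergence

Theorem 4.1 of [8] gives conditional convergence of the $r$th moment of the error. It assumes (3.3), (3.4), (3.6), the condition $n^{1/r}\log n=o(k(n))$, and a moment of $Y$ of order greater than $2r$. These hypotheses can be met only when $r>1$. Because (3.8) holds for all boxes at once, a moment of order $r$ is enough: take $p=r$ below. The use of Doob's inequality follows [8].

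**4.1. Theorem.** *If (3.2) through (3.6) hold, then*

$$E\{|\hat h_n(X)-h(X)|^p\mid(X_1,Y_1),\dots,(X_n,Y_n)\}\to0\quad\text{almost surely.}$$

*Proof.* The conditional expectation equals $\int|\hat h_n-h|^p\,dF$. Again assume that $Y\ge0$, and fix a training sequence as in the proof of Theorem 3.1, so that $\hat h_n\to h$ almost everywhere.

Take $\varepsilon=\frac12$. For large $n$, the last term in both versions of (3.8) is at most $k(n)/n$. Every box with $\hat F_n(B)\ge k(n)/n$ then satisfies

$$\hat\mu_n(B)\le3\mu(B)+2\hat F_n(B),\qquad F(B)\le5\hat F_n(B).$$

Hence $0\le\hat h_n\le15h_n+2$ everywhere, for all large $n$. Since $h\in L^p(F)$, Doob's inequality gives $\sup_nh_n\in L^p(F)$, and the dominated convergence theorem applies. ∎

## 5. Smaller Boxes Suffice

In passing from (3.11) to (3.8) we replaced $M_n(B)$ by $M_n(\mathbb R^d)$, as if all the large responses lay in the box containing $X$. Nesting permits a better estimate.

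**5.1. Theorem.** *Suppose that (3.2), (3.3), (3.4), and (3.6) hold, and that $(\log n)^s/k(n)\to0$ for some $s>p/(p-1)$. Then $\hat h_n(X)\to h(X)$ almost surely.*

*Proof.* Assume that $Y\ge0$, and use (3.11) with $\lambda=(\log n)^{1-s}$. Its last term is then $o(k(n)/n)$. Choose $t$ with $1<t<(s-1)(p-1)$, and define a measure by

$$\nu(A)=E\{Y^pI_A(X)\}+\sum_{i=1}^\infty\frac{Y_i^pI_A(X_i)}{i\,\log^t(i+1)} .$$

Its total mass has finite expectation, and so is almost surely finite. For $n\ge2$ we have $M_n(B)\le\log^t(n+1)\,\nu(B)$. The term $K\lambda^{p-1}M_n(B)$ in (3.11) is therefore at most $\delta_n\nu(B)$, for constants $\delta_n\to0$.

Fix the training sequence and $L>0$. Consider the set of $x$ for which $\nu(B^{(n)}(x))>LF(B^{(n)}(x))$ for some $n$. The usual stopping argument applies: by (3.4), taking the first such $n$ writes this set as a countable disjoint union of boxes with $\nu(B)>LF(B)$. Its $F$-measure is thus at most $\nu(\mathbb R^d)/L$. Letting $L\to\infty$, we obtain $\nu(B^{(n)}(x))=O(F(B^{(n)}(x)))$ for $F$-almost every $x$.

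All of this applies also with $Y\equiv1$. Dividing (3.11) by $\hat F_n(B^{(n)}(x))$ now gives (3.13), with $o(1+\rho_n)$ in place of $o(1)$. The first line still forces $\rho_n\to1$, and the proof ends as before. ∎
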